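\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Motion Planning among Disjoint Circular Obstacles using a Blended Stream Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Panagou's theorem that a dipolar vector field, blended locally with flows around circular obstacles, is a safe feedback motion plan which reaches a goal position and orientation from almost every initial point. We first show that the theorem is false for the vector field as originally defined: a single obstacle can create a sink. We then prove its conclusion for a modified field, which is likewise explicit, local and free of tuning. The proof allows any finite number of obstacles, provided that the closed disks obtained by enlarging them by the robot radius are disjoint and do not contain the goal. The original clearance condition gives this disjointness except when disks touch with zero margin, a case in which the conclusion can fail for every locally Lipschitz field. The modification is to invert the plane and blend stream functions instead of vectors. The proof then consists of one conserved quantity and one inequality. Under the same assumptions, we give a unicycle controller which is safe for every initial heading and converges almost globally. The original extension to multiple robots is not proved here.
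\end{abstract}

\section{Introduction}

A feedback motion plan assigns a direction of motion to every collision-free position of a robot. Making such a plan safe is usually easy. The hard part is to prove that the obstacles trap only a negligible set of trajectories, and for a wheeled robot one also wants the trajectories to arrive with a prescribed orientation.

Navigation functions \cite{RK} exclude traps once a parameter is sufficiently large. Controllers which project a nominal velocity along the obstacle boundaries, such as \cite{SB}, avoid that parameter. In both cases the convergence proof locates the undesired equilibria and shows that they are unstable. Stream functions of ideal fluids have also been used to generate paths \cite{WM}. The shortest earlier argument known to us is Loizou's navigation transformation \cite{Loizou}, in which a diffeomorphism shrinks each obstacle to a point and straight lines are pulled back through it. Conformal changes of coordinates are studied in \cite{Fan}. These results concern the position of the robot. Wang and Guo \cite{WG} add orientation by rotating the gradient of a harmonic potential into a dipolar pattern near the goal.

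Panagou \cite{Panagou} proposed a more direct way to control position and orientation together. A dipolar field attracts the robot, and bump functions replace it by a repulsive field near each circular obstacle. The central result, \cite[Theorem 4]{Panagou}, asserts that this blend is a safe, almost global feedback motion plan. Its proof is a case analysis of the integral curves in the blending regions. That theorem is the subject of the present paper.

\subsection{Overview}

The theorem cannot be proved as printed. The attractive and repulsive vectors can cancel, and the resulting singular point can be stable. We therefore keep the workspace, the attractive field and the conclusion, and change the field near the obstacles.

In complex notation the dipolar flow is $\dot z=z^2$. The substitution $w=-1/z$ turns it into the uniform flow $\dot w=1$, sends the goal to infinity, and keeps the obstacles circular. The stream function of the uniform flow is the height $\im w$. Near each disk we blend it with a constant, namely the height of the center of that disk. Each obstacle then lies in a single level set, so all but finitely many level sets miss the obstacles. Moreover, the blended function still increases in the vertical direction, so the flow along those level sets runs steadily to the right, that is, to the goal.

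\subsection{Contributions and Organization}

The paper contains:
\begin{enumerate}
\item[(i)] A counterexample to \cite[Theorem 4]{Panagou} with one obstacle, valid for every blending radius that leaves the goal outside the blending region (Theorem \ref{thm:sink}).
\item[(ii)] A short proof of the conclusion of that theorem for a modified field, when the enlarged obstacles are disjoint and do not contain the goal (Theorem \ref{thm:main}). Remark \ref{rem:clearance} compares this hypothesis with the original one.
\item[(iii)] Under the same assumptions, a proof of safety and almost global convergence for a unicycle which is not initially aligned with the field (Theorem \ref{thm:unicycle}).
\end{enumerate}

Two ingredients are borrowed. Cutting off a stream function near solid boundaries is a technique from fluid animation, due to Bridson, Hourihan and Nordenstam \cite{Bridson}. Also, our stream function is one coordinate of a radial contraction of the type used by Loizou \cite{Loizou}, applied here in the inverted plane. The simplification is that this one coordinate suffices. We do not have to show that a map onto a punctured plane is a diffeomorphism, or invert its Jacobian, and the terminal orientation needs no separate construction. Nor does the proof use an invariance principle, a classification of equilibria or stable manifolds. No result of the cited papers is assumed.

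Section \ref{sec:singular} recalls some textbook facts. Section \ref{sec:navigation} states the problem and gives the counterexample. Section \ref{sec:plans} contains the construction, the main theorem and the control design. Section \ref{sec:dynamic} comments on the multi-robot case, and Section \ref{sec:conclusions} concludes.

\section{Singular points of vector fields}\label{sec:singular}

We identify the plane with $\C$, so that a vector field is a complex-valued function. Its zeros are its \emph{singular points}. The integral curves of a $C^1$ field are unique. In particular, a nonconstant integral curve does not reach a singular point in finite time. If the field is also bounded, its integral curves exist for all time. A singular point at which the Jacobian matrix has negative trace and positive determinant is a \emph{sink}, and attracts a whole neighborhood.

\begin{definition}
Let $\psi$ be a real $C^2$ function of $w=\xi+\I\eta$. The vector field with \emph{stream function} $\psi$ is $G=\psi_\eta-\I\psi_\xi$, where subscripts denote partial derivatives.
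\end{definition}

Such a field has zero divergence, and along its integral curves
\begin{equation}\label{eq:conserved}
\dot\psi=\psi_\xi\psi_\eta-\psi_\eta\psi_\xi=0,\qquad \dot\xi=\psi_\eta .
\end{equation}

\section{Navigation via vector fields}\label{sec:navigation}

Consider a disk-shaped robot of radius $\varrho$, with position $z=x+\I y$, orientation $\theta$ and kinematics
\begin{equation}\label{eq:unicycle}
\dot z=u\,e^{\I\theta},\qquad \dot\theta=\omega .
\end{equation}
There are $N$ circular obstacles, with centers $c_j$ and radii $\varrho_{oj}$. The enlarged obstacles and the collision-free space are
\[
K_j=\{z: |z-c_j|\le\varrho_j\},\quad \varrho_j=\varrho_{oj}+\varrho,\qquad
\mathcal F=\C\setminus\bigcup_{j=1}^N K_j .
\]
We choose coordinates in which the goal is $z=0$, $\theta=0$, and assume throughout that $0\in\mathcal F$.

\begin{definition}
A vector field is a \emph{safe, almost global feedback motion plan} in $\mathcal F$ if:
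\begin{enumerate}
\item[(a)] no integral curve starting in $\mathcal F$ leaves $\mathcal F$, and
\item[(b)] for all initial points in $\mathcal F$ outside a set of Lebesgue measure zero, the integral curve exists for all $t\ge0$ and satisfies $z\to0$ and $\dot z/|\dot z|\to1$.
\end{enumerate}
\end{definition}

The hypothesis of \cite[Theorem 4]{Panagou} is
\begin{equation}\label{eq:clearance}
|c_j-c_k|\ge\varrho_{\mathcal Zj}+\varrho_{\mathcal Zk}\quad (j\ne k),\qquad
\varrho_{\mathcal Zj}=\varrho_j+\varrho_\varepsilon ,
\end{equation}
where $\varrho_\varepsilon\ge0$ is a safety margin.

\begin{remark}\label{rem:clearance}
We shall need only that the $K_j$ are pairwise disjoint. This follows from \eqref{eq:clearance} unless $\varrho_\varepsilon=0$ and equality holds for some pair. That case has to be excluded. Indeed, three mutually tangent disks enclose a pocket of positive area, and the goal may lie outside it. Even if contact is permitted, a curve leaving the pocket must pass through one of the three points of tangency. For a locally Lipschitz field at most three integral curves do so, and almost every point of the pocket is trapped.
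\end{remark}

\subsection{The original blend}

The fields of \cite{Panagou} come from the family $\lambda(p^Tr)r-p(r^Tr)$, with $r,p\in\mathbb R^2$. The attractive field has $\lambda=2$ and $p=(1,0)$, and equals $z^2$.

Take a single obstacle with center $c$, and put $p=c/|c|$. In the half-plane $\re\big(\bar p(z-c)\big)<0$, which contains the goal, the normalized repulsive field is the constant $-p$. The blending region is an annulus $\varrho_{\mathcal Z}<|z-c|<\varrho_{\mathcal F}$. On its intersection with that half-plane, the plan defined in \cite[(20)--(23)]{Panagou} is
\begin{equation}\label{eq:original}
P=\sigma\frac{z^2}{|z|^2}-(1-\sigma)p,\qquad
\sigma=3\tau^2-2\tau^3,\quad
\tau=\frac{|z-c|^2-\varrho_{\mathcal Z}^2}{\varrho_{\mathcal F}^2-\varrho_{\mathcal Z}^2}.
\end{equation}

\subsection{A sink in the blending region}

\begin{theorem}\label{thm:sink}
Let $N=1$, $c=3\I$ and $\varrho_{\mathcal Z}=\sqrt5$. For every $\varrho_{\mathcal F}\in(\sqrt5,3]$, the field \eqref{eq:original} has a sink in the blending region. Hence it is not an almost global feedback motion plan.
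\end{theorem}

\begin{IEEEproof}
Here $p=\I$, the half-plane is $y<3$, and
\[
\re P=\sigma\,\frac{x^2-y^2}{x^2+y^2},\qquad
\im P=\sigma\Big(1+\frac{2xy}{x^2+y^2}\Big)-1 .
\]
The function $a^2+(a-3)^2$ equals $5$ at $a=2$ and exceeds $7$ at $a=8/3$. It therefore takes the value $(5+\varrho_{\mathcal F}^2)/2$ at some $a\in(2,8/3)$. At the point $(a,a)$ we have $\tau=\sigma=1/2$, so $P=0$. At the same point $\nabla\sigma=\mu\,(a,a-3)$, where $\mu=3/(\varrho_{\mathcal F}^2-5)\ge3/4$. The Jacobian matrix of $P$ there is
\[
\begin{bmatrix} 1/(2a) & -1/(2a)\\ 2\mu a & 2\mu(a-3)\end{bmatrix}.
\]
Its determinant is $\mu(2a-3)/a>0$, and its trace is $1/(2a)-2\mu(3-a)<1/4-1/2<0$.
\end{IEEEproof}

\begin{remark}
The proof of \cite[Lemma 1]{Panagou} rules out such points by claiming that $2(1-\cos\alpha)(\sigma^2-\sigma)+1$ has no real root $\sigma$, where $\alpha$ is the angle between the blended vectors. The discriminant is in fact $-4\sin^2\alpha$, and $\sigma=1/2$ is a root when $\alpha=\pi$.
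\end{remark}

\section{Almost global feedback motion plans}\label{sec:plans}

In this section the disks $K_j$ are pairwise disjoint.

\subsection{The attractive field in the inverted plane}

Put $w=\xi+\I\eta=-1/z$, so that $\dot w=\dot z/z^2$. The attractive field $z^2$ becomes the constant field $1$. The condition $z\in K_j$ reads $|1+c_jw|^2\le\varrho_j^2|w|^2$. Since $|c_j|>\varrho_j$, completing the square shows that $K_j$ becomes the disk
\[
D_j=\{w:|w-w_j|\le a_j\},\qquad
w_j=\frac{-\bar c_j}{|c_j|^2-\varrho_j^2},\quad
a_j=\frac{\varrho_j}{|c_j|^2-\varrho_j^2}.
\]
These disks are again pairwise disjoint. Write $\eta_j=\im w_j$ and $\Omega=\C\setminus\bigcup_jD_j$. The inversion maps $\mathcal F\setminus\{0\}$ onto $\Omega\setminus\{0\}$.

\subsection{Blending stream functions}

Take any radii $b_j>a_j$ for which the disks $B_j=\{|w-w_j|\le b_j\}$ are pairwise disjoint. For example, add to each $a_j$ one third of the smallest gap between the $D_j$. Let $s_j$ be any nondecreasing $C^2$ function on $[0,\infty)$ which vanishes exactly on $[0,a_j]$ and equals $1$ on $[b_j,\infty)$. On $[a_j,b_j]$ one may use $s_j(r)=10\tau^3-15\tau^4+6\tau^5$ with $\tau=(r-a_j)/(b_j-a_j)$.

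With the bump functions $\sigma_j(w)=s_j(|w-w_j|)$, define
\begin{equation}\label{eq:psi}
\psi=\eta\prod_{j=1}^N\sigma_j+\sum_{j=1}^N(1-\sigma_j)\,\eta_j .
\end{equation}
This is the blending formula of \cite{Panagou}, applied to the scalars $\eta,\eta_j$ in place of vectors. The motion plan is
\begin{equation}\label{eq:plan}
F^\star(z)=z^2\,G(-1/z),\qquad G=\psi_\eta-\I\psi_\xi ,
\end{equation}
with $F^\star(0)=0$.

Outside the $B_j$ we have $\psi=\eta$ and $G=1$. Thus $G$ is bounded and $C^1$. Also $F^\star=z^2$ near the goal, so $F^\star$ is $C^1$ on the whole plane. If desired, the set where $F^\star\ne z^2$ can be confined to any prescribed neighborhoods of the $K_j$ by taking $b_j$ close to $a_j$.

\subsection{Motion plan among static obstacles}

\begin{theorem}\label{thm:main}
Assume that the closed disks $K_1,\dots,K_N$ are pairwise disjoint and do not contain the goal. For every choice of $b_j$ and $s_j$ as above, the field \eqref{eq:plan} is a safe, almost global feedback motion plan in $\mathcal F$. Its only singular point in $\mathcal F$ is the goal.
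\end{theorem}

\begin{IEEEproof}
Away from the goal, $\dot z=F^\star(z)$ is equivalent to $\dot w=G(w)$. In $B_j$, formula \eqref{eq:psi} reads $\psi=\eta_j+\sigma_j\,(\eta-\eta_j)$. Hence $\psi=\eta_j$ and $G=0$ on $D_j$, while on $B_j\setminus D_j$
\begin{equation}\label{eq:key}
\psi_\eta=\sigma_j+s_j'(|w-w_j|)\,\frac{(\eta-\eta_j)^2}{|w-w_j|}>0 .
\end{equation}
Elsewhere $\psi_\eta=1$. So $\psi_\eta>0$ on $\Omega$, which proves the claim about singular points.

\emph{Safety.} The disks $K_j$ consist of singular points of the $C^1$ field $F^\star$, so no integral curve from $\mathcal F$ reaches them.

\emph{The exceptional set.} Discard the points of $\Omega$ at which $\psi$ takes one of the values $\eta_1,\dots,\eta_N,\psi(0)$. Since $\psi_\eta>0$, each level set in $\Omega$ is locally a $C^1$ graph. The discarded set therefore has measure zero, and so does its image in the $z$-plane.

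\emph{Convergence.} By \eqref{eq:conserved}, any other integral curve in $\Omega$ stays in a level set of $\psi$ which misses all the $D_j$ and the point $w=0$. In particular, $z=-1/w$ is defined for all time. On this closed level set $\psi_\eta$ is continuous, positive, and equal to $1$ outside a compact set. Hence $\dot\xi=\psi_\eta$ has a positive lower bound, and the curve eventually stays to the right of all the $B_j$. From then on $w=t+C$ for a constant $C\in\C$, so
\[
z=-\frac1{t+C}\to0,\qquad \frac{\dot z}{|\dot z|}=\frac{|t+C|^2}{(t+C)^2}\to1 ,
\]
as required.
\end{IEEEproof}

\begin{remark}
The modified plan uses the same building blocks as the original one. With $\delta_j=w-w_j$, differentiating \eqref{eq:psi} on $\Omega$ gives
\[
G=\prod_{j=1}^N\sigma_j+\sum_{j=1}^N\frac{s_j'(|\delta_j|)}{|\delta_j|}\,\big(-\I\,\delta_j\im\delta_j\big).
\]
The field $-\I\,\delta\im\delta$ is the tangential member $\lambda=1$, $p=(-1,0)$ of the family in \cite{Panagou}. It now acts in the inverted plane, and its weight involves the derivative of the bump function.
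\end{remark}

\begin{remark}
To keep a positive margin from the obstacles, apply Theorem \ref{thm:main} with larger radii $\varrho_j$. Any radii will do for which the disks remain disjoint and miss the goal. The conclusion then concerns initial points outside the larger disks.
\end{remark}

\subsection{Control design}

Theorem \ref{thm:main}, like \cite[Theorem 4]{Panagou}, is a statement about integral curves. A unicycle follows these curves only if it is aligned with the field, so an arbitrary initial heading needs a further argument.

On $\mathcal F\setminus\{0\}$ let $\varphi=\arg F^\star$, and let $\gamma\in(-\pi,\pi]$ be the heading error $\theta-\varphi$ modulo $2\pi$. We use
\begin{equation}\label{eq:control}
u=k_u|F^\star(z)|,\qquad \omega=-k_\omega\gamma+\dot\varphi ,
\end{equation}
where $\dot\varphi$ is the derivative of $\varphi$ along \eqref{eq:unicycle}. The steering law is that of \cite{Panagou}, but the speed now vanishes at the obstacles. The proof below ends with an area argument in the spirit of Rantzer \cite{Rantzer}.

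\begin{theorem}\label{thm:unicycle}
Under the assumptions of Theorem \ref{thm:main}, and for any $k_u,k_\omega>0$, every solution of \eqref{eq:unicycle}, \eqref{eq:control} with initial position in $\mathcal F\setminus\{0\}$ stays in $\mathcal F$ as long as it exists. For almost every such initial configuration, the solution exists for all $t\ge0$ and $(z,\theta)\to(0,0)$, with $\theta$ taken modulo $2\pi$.
\end{theorem}

\begin{IEEEproof}
Rescale time so that $k_u=1$. By Fubini's theorem it suffices to fix $\gamma(0)$ and consider almost every initial position. The error $\gamma(t)$ decays exponentially, independently of the position, and
\[
\dot w=e^{\I\gamma(t)}G(w).
\]
The flow $\Phi_t$ of this equation consists of $C^1$ diffeomorphisms of $\C$ which fix every point of every $D_j$. It therefore preserves $\Omega$, which proves safety. The initial points whose trajectories meet $w=0$ lie on the $C^1$ curve $t\mapsto\Phi_t^{-1}(0)$, and we discard this null set.

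Since $G$ and its first derivatives are bounded, we have, uniformly in $w$,
\[
\dot\psi=O(|\gamma|),\qquad \dot\xi=\psi_\eta+O(|\gamma|),\qquad
\operatorname{div}(e^{\I\gamma}G)=O(|\gamma|).
\]
Now $\gamma$ is integrable and $\psi-\eta$ is bounded. The first two estimates thus show that $\eta(t)$ and $\xi(t)-\int_0^t\psi_\eta\,dt'$ are bounded along each trajectory. The third, with Liouville's formula, gives a constant $m>0$ such that $\det D\Phi_t\ge m$ everywhere, for all $t\ge0$.

If $\int_0^\infty\psi_\eta\,dt=\infty$, then $\xi\to\infty$ with $\eta$ bounded. So $z\to0$, and eventually $F^\star=w^{-2}$. It follows that $\varphi\to0$ and $\theta=\varphi+\gamma\to0$.

Every remaining initial point belongs, for some integer $M$, to the set $A_M\subset\Omega$ of points whose trajectories satisfy $\sup_{t\ge0}|w(t)|\le M$ and $\int_0^\infty\psi_\eta\,dt\le M$. For $\epsilon>0$ put
\[
E_\epsilon=\{w\in\Omega:\ |w|\le M,\ \psi_\eta(w)<\epsilon\}.
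\]
A trajectory from $A_M$ spends time at most $M/\epsilon$ outside $E_\epsilon$. Integrating over $A_M$ gives, for all $T>0$,
\[
\Big(T-\frac M\epsilon\Big)\operatorname{area}(A_M)
\le\int_0^T\operatorname{area}\big(\Phi_t^{-1}(E_\epsilon)\big)\,dt
\le\frac Tm\operatorname{area}(E_\epsilon).
\]
Letting $T\to\infty$ yields $\operatorname{area}(A_M)\le\operatorname{area}(E_\epsilon)/m$. Since $\psi_\eta>0$ on $\Omega$, the bounded sets $E_\epsilon$ decrease to the empty set as $\epsilon\to0$. Hence every $A_M$ has measure zero.
\end{IEEEproof}

\begin{remark}
The speed in \eqref{eq:control} is unbounded far from the goal. Dividing both gains by $1+|F^\star(z)|$ bounds it by $k_u$, and only reparametrizes the closed-loop trajectories.
\end{remark}

\section{On the extension to dynamic environments}\label{sec:dynamic}

The multi-robot statement \cite[Theorem 5]{Panagou} concerns a different vector field and a separate speed protocol. We neither prove nor repair it, and only record why its safety argument also needs a change.

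That protocol is defined for inter-agent distances $d\ge d_m$, and safety is deduced from the claim that $d$ increases when $d=d_m$. However, its braking rule tests the direction of the field, not the heading of the robot. Place two agents at $\pm d/2$ on the real axis, each with its goal farther out on its own side and with an outward goal orientation. For each agent, both the attractive and the repelling vector point away from the other agent, so the braking rule does not apply. We read the protocol as assigning the nominal speed in this situation. If the agents face each other, $d$ then decreases at a rate which stays bounded away from zero as $d$ approaches $d_m$. By continuity, an open set of initial configurations with $d$ slightly above $d_m$ leaves the domain of the protocol.

\section{Conclusions}\label{sec:conclusions}

The blend of normalized vectors in \cite{Panagou} can have sinks. Blending stream functions in the inverted plane gives the intended result for disjoint enlarged circular obstacles which miss the goal: a safe plan that reaches the goal position and orientation almost globally, without tuning. Its proof rests on the conservation of $\psi$ and on inequality \eqref{eq:key}. Whether a distributed multi-robot protocol admits a comparably short proof is not settled here.

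\end{document}
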